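# CONVEX INEQUALITIES FOR MEANS OF SAMPLES OF UNEQUAL SIZE DRAWN WITH AND WITHOUT REPLACEMENT

Claude

*Autonomous unpublished manuscript*

**Summary.** Hoeffding showed that the mean of $n$ draws without replacement from a finite population has no larger expected convex loss than the mean of $n$ draws with replacement. We ask how many draws with replacement the first sample is really worth. Let the population have size $N$. If $m/N$ is bounded away from $0$ and $\infty$ and $N$ is large, the least $n$ that matches $m$ draws with replacement, for all real populations and all convex losses, is exactly the expected number of distinct units in the $m$ draws, rounded up. For populations in $R^d$, and for all $N$, $m$ and $d\le K=\min(m,N)$, the least $n$ is found to within $O(\sqrt{K\ln K})$. It is governed by the probability that $d$ specified units are all drawn. If $d>n$ and $n<N$, Hoeffding's choice $m=n$ cannot be improved.

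## 1. Introduction

Let a population consist of $N$ units with values $x_1,\dots,x_N$ in $R^d$. Write $\bar X_n$ for the mean of $n$ random draws without replacement and $\bar Y_m$ for the mean of $m$ random draws with replacement. We consider the inequality

$$Ef(\bar X_n)\le Ef(\bar Y_m)\qquad\text{for all convex } f:R^d\to R. \tag{1.1}$$

Theorem 4 of Hoeffding [9] gives (1.1) for $m=n$. It is the usual means of carrying inequalities for independent variables over to finite populations, and it gives no credit for the fraction of the population that has been sampled. Our question is how large $m$ may be if (1.1) is to hold for every population of size $N$.

Earlier work is of three kinds.

* Hoeffding's comparison has been given a martingale form by Luh and Pippenger [11], and extended to weighted sampling by Ben-Hamou, Peres and Salez [4]. The two sample sizes remain equal.
* Finite population corrections have been obtained for particular exponential bounds by Serfling [14], Bardenet and Maillard [2], Greene and Wellner [8], and Lee and Kim [10]. For exponential $f$, (1.1) compares an elementary symmetric mean with a power mean. Such inequalities were optimized by Wen and Shi [16], and no novelty is claimed for that case.
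* Basu [3] and Raj and Khamis [13] showed that $\bar Y_m$ is improved by averaging over the distinct units only. Comparisons at an equal expected number of distinct units are classical for the variance and for the normal limit; see Mitra and Pathak [12].

I know of no earlier determination of the range of $m>n$ in which (1.1) holds, or of its dependence on the dimension.

The starting point is the argument of [3] and [13]. For a nonempty set $A$ of units let $\bar x_A$ be the mean of their values, and put $F_k=Ef(\bar X_k)$. The mean of a random subset of $A$ of given size has expectation $\bar x_A$, so $F_k$ is nonincreasing. Let $D$ be the number of distinct units in the $m$ draws. Given that these units form the set $A$, the expectation of $\bar Y_m$ is $\bar x_A$. Hence

$$Ef(\bar Y_m)\ge EF_D,\qquad ED=N\{1-(1-1/N)^m\}. \tag{1.2}$$

Since $D\le m$, this contains Hoeffding's theorem. If $F_k$ were convex in $k$, as it is for quadratic $f$, then $ED\le n$ would imply (1.1). Convexity of this sort was recently proved for moments of means of independent, identically distributed nonnegative variables [7], but it fails here. For the population $1,1,-1,-1$ and $f(x)=|x|$, the values of $F_k$ are $1,\frac13,\frac13,0$.

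We find two substitutes for convexity. In any dimension, the decrease of $F_k$ after $n$ is bounded in terms of its decrease in the two steps before $n$. On the line, the failure of convexity is paid for by what was discarded in (1.2). The results are stated in section 2 and proved in section 3, and section 4 gives probability bounds.

We write $k^{(d)}=k(k-1)\cdots(k-d+1)$, $y_+=\max(y,0)$, $y_-=(-y)_+$ and $V=\operatorname{var}D$. Three known facts will be used.

(a) For $d=1$ it suffices to prove (1.1) for the functions $f(x)=|x-t|$, because the two means have the same expectation.

(b) $D$ is distributed as a sum of at most $N$ independent variables with values 0 and 1 (Vatutin and Mikhailov [15]). Consequently $V\le ED$ and

$$Ee^{\lambda(D-ED)}\le e^{V(e^\lambda-1-\lambda)}\le e^{\lambda^2V},\qquad 0\le\lambda\le1. \tag{1.3}$$

(c) Let $a_1,a_2$ be positive rationals with numerators and denominators at most $H$. Let $b_1,b_2$ be integers of absolute value at most $B$, where $H,B\ge3$. If $\Theta=b_1\ln a_1+b_2\ln a_2\ne0$, then $|\Theta|\ge\exp\{-C(\ln H)^2\ln B\}$ for an absolute constant $C$ (Baker and Wüstholz [1]).

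## 2. Samples of unequal size

Let $\nu(N,m,d)$ be the least $n$ for which (1.1) holds for every population of size $N$ in $R^d$. Then (1.1) holds for all such populations if and only if $n\ge\nu$. By (1.2), $\nu\le K=\min(m,N)$. We begin with real populations.

**Theorem 1.** *For each $0<\epsilon<1$ there is an $N_0$ such that, if $N\ge N_0$ and $\epsilon N\le m\le N/\epsilon$, then*

$$\nu(N,m,1)=\big\lceil N\{1-(1-1/N)^m\}\big\rceil. \tag{2.1}$$

Thus at equal expected cost, counted in distinct units, sampling without replacement is at least as good for every convex loss. With any smaller sample this is false.

**Corollary.** *If $\epsilon N\le n\le(1-\epsilon)N$ and $N\ge N_0$, then (1.1) holds for all real populations of size $N$ if and only if*

$$m\le m^*=\frac{\ln(1-n/N)}{\ln(1-1/N)}. \tag{2.2}$$

Asymptotically $m^*$ equals $N\ln\{N/(N-n)\}$. A sample of half the population is worth about $1.39n$ draws with replacement, and a sample of nine tenths is worth about $2.56n$.

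The next theorem has no restriction on $N$ or $m$. For $1\le d\le K$ let $r$ be the least positive integer such that

$$r^{(d)}\ge ED^{(d)}. \tag{2.3}$$

After division by $N^{(d)}$, the two sides are the probabilities that $d$ specified units all appear in $r$ draws without replacement and in $m$ draws with replacement. Clearly $d\le r\le K$, and $r=\lceil ED\rceil$ when $d=1$.

**Theorem 2.** *Let $1\le d\le K$ and $\Lambda=5\ln(2K)$. Then*

$$r\le\nu(N,m,d)\le r+\big\lceil2\max(\Lambda,\sqrt{\Lambda V})\big\rceil, \tag{2.4}$$

$$ED\le r\le\lceil ED\rceil+2d. \tag{2.5}$$

Since $V\le K$, the gap in (2.4) is $O(\sqrt{K\ln K})$, uniformly in $d$. Since $ED\ge(1-e^{-1})K$, it follows that $\nu/ED\to1$ whenever $K\to\infty$ and $d=o(K)$. To first order, then, the answer for the line persists in all these dimensions.

At the other extreme, suppose that $d>n$ and $n<K$. The lower bound in (2.4), applied in dimension $n+1$, shows that (1.1) fails for some population. So Hoeffding's theorem is best possible as a statement valid in all dimensions.

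The change near $d=n$ is abrupt. A union bound gives

$$ED^{(d)}\le m^{(d)}N^{(d)}/N^d\le m^{(d)}e^{-d(d-1)/(2N)},$$

so $r=d$ whenever $\binom md\le e^{d(d-1)/(2N)}$. If $d=\lfloor\alpha N\rfloor$ with $0<\alpha<1$, this holds for $m=\lfloor(\alpha+\gamma)N\rfloor$, some $\gamma=\gamma(\alpha)>0$ and all large $N$. A sample of size $d-1$ is then worth only $d-1$ draws with replacement, while one of size $d+O(\sqrt{N\ln N})$ is worth at least $\lfloor(\alpha+\gamma)N\rfloor$.

I do not know whether (2.1) holds for all $N$ and $m$. Outside the range of Theorem 1 it is proved only up to the error in (2.4).

## 3. Proofs of the theorems of section 2

### 3a. A bound for the decrease of $F_k$

The first lemma pieces together local affine functions by averaging, as is done in agreement testing [6]. It then uses the familiar device of a basis of maximal volume.

**Lemma 1.** *If $d+2\le n<k\le N$ and $\Delta=F_{n-2}-F_n$, then*

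$$F_n-F_k\le8n^3\,\frac{k^{(d+2)}}{n^{(d+2)}}\,\Delta. \tag{3.1}$$

*Proof.* By averaging over subpopulations of size $k$, we may assume $N=k$. Then $F_k=f(\mu)$, where $\mu$ is the population mean.

For each nonempty set $A$ choose an affine function $L_A\le f$ with $L_A(\bar x_A)=f(\bar x_A)$, and put

$$\beta(B,A)=f(\bar x_B)-L_A(\bar x_B)\ge0.$$

If $B\subset A$ is a uniformly chosen pair of sets of sizes $i<j$, then $E\beta(B,A)=F_i-F_j$.

Choose $l\in B\subset A$ uniformly with $|A|=n$ and $|B|=n-1$, and let $B'=B\setminus\{l\}$. Since $x_l=(n-1)\bar x_B-(n-2)\bar x_{B'}$,

$$L_A(x_l)-L_B(x_l)=-(n-1)\beta(B,A)-(n-2)\{\beta(B',B)-\beta(B',A)\}.$$

Therefore

$$E|L_A(x_l)-L_B(x_l)|\le2n\Delta. \tag{3.2}$$

Next let $l$ be uniform, and let $A,A'$ be independent uniform $n$-sets containing $l$. Pass from $A$ to $A'$ by exchanging the elements of $A\setminus A'$ for those of $A'\setminus A$, one at a time and in random order. There are fewer than $n$ exchanges, each a deletion followed by an insertion. Given their number, each deletion and each insertion involves a triple with the distribution used in (3.2), by symmetry. Hence

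$$E|L_A(x_l)-L_{A'}(x_l)|\le4n^2\Delta.$$

For a uniform $n$-set $A$ define

$$\gamma(l)=E\{L_A(x_l)\mid l\in A\},\qquad e(A)=\sum_{l\in A}|L_A(x_l)-\gamma(l)|.$$

Then $Ee(A)\le4n^3\Delta$ by Jensen's inequality, and $F_n=k^{-1}\sum_l\gamma(l)$. Any set of at most $d+2$ units lies in $A$ with probability at least $n^{(d+2)}/k^{(d+2)}$. It therefore lies in some $n$-set $A$ with

$$e(A)\le\delta:=4n^3\Delta\,k^{(d+2)}/n^{(d+2)}. \tag{3.3}$$

Among the sets of units whose values form an affine basis of the affine hull of the population, let $J$ span a simplex of greatest volume. Then $|J|\le d+1$. By Cramer's rule, the barycentric coordinates of every $x_l$ relative to $J$ have absolute value at most 1. Let $L$ be affine with $L(x_j)=\gamma(j)$ for $j\in J$. For every $A\supset J$ and every unit $l$,

$$|L_A(x_l)-L(x_l)|\le\sum_{j\in J}|L_A(x_j)-\gamma(j)|. \tag{3.4}$$

Take $A\supset J$ satisfying (3.3) and average (3.4) over $l$. This gives $L(\mu)\le L_A(\mu)+\delta\le f(\mu)+\delta$. For $l\notin J$, take $A\supset J\cup\{l\}$ satisfying (3.3). Then (3.4) gives $|\gamma(l)-L(x_l)|\le e(A)\le\delta$. Thus

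$$F_n\le L(\mu)+\delta\le f(\mu)+2\delta,$$

which is (3.1). ∎

### 3b. Proof of Theorem 2

For the lower bound, let the population consist of the $d$ coordinate vectors and $N-d$ zero vectors, and take

$$f(y)=\max_{1\le i\le d}\{1-\max(m,n)\,y_i\}_+.$$

At either sample mean, $f$ equals 0 if the first $d$ units have all been drawn, and 1 otherwise. So (1.1) implies $n^{(d)}\ge ED^{(d)}$, that is, $n\ge r$.

The sequence $k^{(d)}$, $k=0,1,\dots$, is convex and increases strictly from $k=r$ to $k=r+1$. Hence $k^{(d)}\ge r^{(d)}+a(k-r)$ for some $a>0$, and (2.3) gives $ED\le r$.

For any $n\ge2d$ put $\lambda_n=\ln\{(n+1)/(n+1-d)\}$, so that $\lambda_n\le2d/n\le1$. The ratios $k^{(d)}/(k-1)^{(d)}=k/(k-d)$ decrease for $k>d$. Therefore

$$k^{(d)}\le n^{(d)}e^{\lambda_n(k-n)},\qquad k\ge0. \tag{3.5}$$

If $n=\lceil ED\rceil+2d$, then $\lambda_nV\le2d\le n-ED$. In this case (1.3) and (3.5) give $ED^{(d)}\le n^{(d)}$, which proves (2.5).

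For the upper bound in (2.4), let $s=\lceil2\max(\Lambda,\sqrt{\Lambda V})\rceil$ and $n=r+s$. We may assume $n<K$. Note that $n\ge d+2$ and $n-ED\ge s$. Put

$$Q=E\{D^{(d)};\,D>n\}/n^{(d)}.$$

We show that $Q\le e^{-\Lambda}$. If $d/n\ge\Lambda/s$, then

$$Q\le r^{(d)}/n^{(d)}\le(r/n)^d\le e^{-sd/n}\le e^{-\Lambda}.$$

If $d/n<\Lambda/s$, then $n>2d$ and $\lambda_n\le\lambda:=2\Lambda/s\le1$. By (3.5) and (1.3),

$$Q\le Ee^{\lambda(D-n)}\le e^{-\lambda s+\lambda^2V}\le e^{-\Lambda}.$$

Chebyshev's inequality gives $\Pr\{D\ge n-1\}\le4V/s^2\le1/\Lambda<\frac12$. For $n<k\le K$, the right side of (3.1) is at most $4K^5\Delta\,k^{(d)}/n^{(d)}$. Since $F_k$ is nonincreasing,

$$EF_D-F_n\ge\Delta\Pr\{D\le n-2\}-4K^5\Delta Q\ge\Delta\left(\tfrac12-\tfrac18\right)\ge0.$$

With (1.2) this proves (1.1). ∎

### 3c. Three lemmas for real populations

We now assume the hypotheses of Theorem 1 and put $n=\lceil ED\rceil$. By Theorem 2 and fact (a), after a translation of the population, it remains to prove

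$$E|\bar Y_m|\ge E|\bar X_n|. \tag{3.6}$$

From now on $f(x)=|x|$. The letters $c,C$ denote positive constants that depend only on $\epsilon$ and may change from line to line. We take $N$ large in terms of $\epsilon$. No constant depends on the population.

Let $b=\lfloor N^{2/3}\rfloor$, and let $W$ be the set of integers from $n-b$ to $n+b$. With $\theta=m/N$ we have

$$ED=N(1-e^{-\theta})+O(1),\qquad V=Ne^{-\theta}\{1-(1+\theta)e^{-\theta}\}+O(1).$$

Thus $V\ge cN$, and for $k\in W$,

$$c\le k/N\le1-c,\qquad1+c\le m/k\le C. \tag{3.7}$$

For a set $A$ of $k$ units write

$$S(A)=\sum_{i\in A}x_i,\qquad\sigma(A)=\Big(\sum_{i\in A}x_i^2\Big)^{1/2},$$

$$u(A)=\frac1k\sum_{i\in A}|\bar x_{A\setminus\{i\}}|-|\bar x_A|,$$

$$g(A)=E\{|\bar Y_m|\mid\text{the set of units drawn is }A\}-|\bar x_A|.$$

Both $u$ and $g$ are nonnegative. The average of $u$ over $k$-sets is $F_{k-1}-F_k$, and $g$ is the amount discarded in (1.2).

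**Lemma 2.** *Let $|A|\in W$, $S=S(A)$ and $\sigma=\sigma(A)$. There are positive constants $c_1,C_1$, depending only on $\epsilon$, such that*

$$Ng(A)\ge c_1\sigma-C_1|S|. \tag{3.8}$$

*For each $\kappa>0$ there is a constant $c_\kappa>0$, depending only on $\epsilon$ and $\kappa$, such that for $N$ large in terms of $\epsilon$ and $\kappa$, and every $i\in A$ with $x_i>0$,*

$$Ng(A)\ge c_\kappa\{x_i-C\operatorname{dist}(S,[-\kappa x_i,0])\}. \tag{3.9}$$

*Proof.* Let $k=|A|$ and $\rho=m/k$, and condition on the set of units drawn being $A$. Let $w_i$ be the number of times unit $i$ is drawn, and put $T=\sum w_ix_i$. Then $ET=\rho S$ and

$$mg(A)=E|T|-|ET|=2\min(ET_+,ET_-). \tag{3.10}$$

The $w_i$ are distributed as independent, identically distributed zero-truncated Poisson variables, conditioned to have sum $m$. Choose the Poisson parameter so that the truncated mean is $\rho$. By (3.7), this parameter stays in a compact subset of $(0,\infty)$. By the local limit theorem, for fixed $j\ge1$ the ratio of $\Pr\{w_i=j\}$ to the corresponding truncated Poisson probability tends uniformly to 1. Hence $\Pr\{w_i=j\}$ is bounded below by a positive number depending only on $\epsilon$ and $j$.

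Put $\rho_j=(m-j)/(k-1)$. For $i'\ne i$ we have $E(w_{i'}\mid w_i=j)=\rho_j$, and so

$$E(T\mid w_i=j)=(j-\rho_j)x_i+\rho_jS. \tag{3.11}$$

Let $z$ be the distance in (3.9). For $j=1$ we have $\rho_1\ge1+c$, so (3.11) is at most $-c(x_i-Cz)$. For a fixed $j$ large in terms of $\epsilon$ and $\kappa$, it is at least $x_i-Cz$. By Jensen's inequality these two estimates bound $ET_-$ and $ET_+$ from below, and (3.10) yields (3.9).

To prove (3.8), choose $\lfloor k/2\rfloor$ disjoint pairs $(i,i')$ in $A$ such that

$$\sum(x_i-x_{i'})^2\ge\sigma^2-S^2/k.$$

This is possible because a random choice satisfies the inequality on average. The distribution of the $w_i$ is unchanged if the two members of each pair are interchanged with probability $\frac12$, independently for different pairs. Khinchin's inequality for these interchanges, followed by Jensen's inequality for the Euclidean norm, gives

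$$E|T-\rho S|\ge cE\Big\{\sum(w_i-w_{i'})^2(x_i-x_{i'})^2\Big\}^{1/2}\ge c\,E|w_i-w_{i'}|\,(\sigma^2-S^2/k)^{1/2}.$$

Here $E|w_i-w_{i'}|\ge(\rho_1-1)\Pr\{w_i=1\}\ge c$, and the last square root is at least $\sigma-|S|$. Since $mg(A)\ge E|T-\rho S|-2\rho|S|$, we obtain (3.8). ∎

Fix $\eta=\min\{\frac12,\,c_1/(4C_1)\}$. Call $A$ *critical* if at least one of the following holds:

(i) $|S(A)|\le\eta\sigma(A)$;

(ii) $|S(A)|\le\sigma(A)/\eta$, and some $i\in A$ has $|x_i|\ge\eta\sigma(A)$ and $x_iS(A)\le0$.

The next lemma shows that $g$ remains large on subsets of a critical set, while their means change little. The one after it shows that the decrements $u$ cannot diminish, on average, under deletion of units until a critical set is reached.

**Lemma 3.** *Let $A$ be critical, and let $B$ be a uniform subset of $A$ of given size, with $|A|,|B|\in W$. Then*

$$Eg(B)\ge c\,\sigma(A)/N,\qquad E|\bar x_B|-|\bar x_A|\le CN^{-1/6}\sigma(A)/N. \tag{3.12}$$

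*Proof.* Write $k=|A|$, $R=A\setminus B$ and $j=|R|\le2b$, and let $S,\sigma$ refer to $A$. Since $|S|\le\sigma/\eta$,

$$ES(R)^2\le(j/k)\sigma^2+(j/k)^2S^2\le CN^{-1/3}\sigma^2. \tag{3.13}$$

The second inequality in (3.12) follows, because $\bar x_B-\bar x_A=\{jS/k-S(R)\}/(k-j)$.

For the first inequality we may assume $\sigma>0$. In case (i) we have

$$E\sigma(B)\ge E\sigma(B)^2/\sigma=(1-j/k)\sigma,\qquad E|S(B)|\le(\eta+CN^{-1/6})\sigma.$$

Hence (3.8) gives $NEg(B)\ge c_1\sigma/2$.

In case (ii) we may assume $x_i>0$, by changing all signs if necessary. Then $S\in[-\kappa x_i,0]$ with $\kappa=\eta^{-2}$. Apply (3.9) to $B$ when $i\in B$, an event of probability at least $\frac12$, and use $g\ge0$ otherwise. By (3.13),

$$NEg(B)\ge c_\kappa\{x_i/2-CE|S(R)|\}\ge c\sigma.\qquad∎$$

**Lemma 4.** *Suppose that $A$ is not critical and $|A|\in W$. Let $B$ be obtained from $A$ by deleting a uniformly chosen unit. Then*

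$$u(A)\le E\{u(B);\,B\text{ not critical}\}+CN^{-2}E\{\sigma(B);\,B\text{ critical}\}. \tag{3.14}$$

*Proof.* Let $k=|A|$. By symmetry assume $S(A)>0$, so that $S(A)>\eta\sigma(A)$. Let $I=\{i\in A:x_i>S(A)\}$. Each $i\in I$ has $x_i>\eta\sigma(A)$, and so $|I|\le\eta^{-2}$.

For any set $G$ with $S(G)\ge0$, the identity $|y|=y+2y_-$ gives

$$u(G)=\frac2{|G|}\sum_{i\in G}(\bar x_{G\setminus\{i\}})_-. \tag{3.15}$$

When $G=A$, only the terms with $i\in I$ are nonzero. Define

$$U=\frac2{k-1}\sum_{i\in I\cap B}(\bar x_{B\setminus\{i\}})_-.$$

We have $\Pr\{i\in B\}=(k-1)/k$. Given $i\in B$, the expectation of $\bar x_{B\setminus\{i\}}$ is $\bar x_{A\setminus\{i\}}$. Jensen's inequality therefore gives $EU\ge u(A)$.

If $I\cap B$ is empty, then $U=0$. Suppose instead that $i\in I\cap B$, so that $\sigma(A)\le x_i/\eta\le\sigma(B)/\eta$. Deleting a unit changes a sum by at most $\sigma(A)$. Each term of the sum defining $U$ is thus at most $2\sigma(A)/(k-2)$, and

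$$U\le CN^{-2}\sigma(B).$$

This is the bound required when $B$ is critical.

If $S(B)<0$, then $|S(B)|\le\sigma(A)\le\sigma(B)/\eta$ and $x_i\ge\eta\sigma(B)$, so $B$ is critical by (ii). Hence a noncritical $B$ that meets $I$ has $S(B)\ge0$, and then $U\le u(B)$ by (3.15). This proves (3.14). ∎

### 3d. Proof of Theorem 1

Let $A_N\supset A_{N-1}\supset\dots\supset A_1$ be obtained from the whole population by deleting uniformly chosen units one at a time. Let $\tau$ be the largest $k\in W$ for which $A_k$ is critical, and put $\tau=0$ if there is none. For $k\in W$ define

$$v_k=E\{u(A_k);\,\tau<k\},\qquad\Gamma_k=N^{-1}E\{\sigma(A_\tau);\,\tau\ge k\}.$$

The sequence $\Gamma_k$ is nonincreasing, and $0\le v_k\le F_{k-1}-F_k$.

The event $\tau<k$ is determined by the sets $A_j$ with $j\ge k$. Lemma 4 therefore gives a constant $C_0$ such that

$$v_k\le v_{k-1}+C_0(\Gamma_{k-1}-\Gamma_k)/N,\qquad n-b<k\le n+b.$$

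Thus $v_k+C_0\Gamma_k/N$ is nonincreasing on $W$. Let $h\ge0$ be its value at $k=n$, and put

$$\Delta=F_{n-2}-F_n,\qquad Z=(\Delta-2h)_+.$$

For each possible value $k$ of $D$ let

$$R_k=E(|\bar Y_m|\mid D=k)-F_n-(n-k)h.$$

The conditional expectation here equals $F_k+Eg(A_k)$, and

$$E|\bar Y_m|-F_n=(n-ED)h+ER_D. \tag{3.16}$$

We bound $R_k$ from below in three ranges.

*First let $n<k\le n+b$.* For $n<j\le k$ we have $v_j\le h$. By telescoping and Lemma 3,

$$\sum_{j=n+1}^{n+b}E\{u(A_j);\,\tau\ge j\}=E\{|\bar x_{A_n}|-|\bar x_{A_\tau}|;\,\tau>n\}\le CN^{-1/6}\Gamma_n.$$

Hence $F_n-F_k\le(k-n)h+CN^{-1/6}\Gamma_n$, and

$$R_k\ge-CN^{-1/6}\Gamma_n. \tag{3.17}$$

*Next let $n-b\le k\le n$.* For $k<j\le n$,

$$F_{j-1}-F_j\ge v_j\ge h-C_0\Gamma_k/N.$$

Sum these inequalities. If $k\le n-2$ and $\Delta>2h$, use instead the exact value $\Delta$ for the two terms $j=n-1,n$. In either case,

$$F_k-F_n\ge(n-k)h+Z\,1_{\{k\le n-2\}}-C_0(b/N)\Gamma_k.$$

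Lemma 3, applied at time $\tau$, gives $Eg(A_k)\ge c\Gamma_k$. Since $b/N\to0$ and $\Gamma_k\ge\Gamma_n$, we obtain

$$R_k\ge Z\,1_{\{k\le n-2\}}+c\Gamma_n. \tag{3.18}$$

*Finally let $k\notin W$.* If $k<n$, then $F_k\ge F_n$, so $R_k\ge-Nh$. If $k>n$, Lemma 1 with $d=1$ gives $R_k\ge-CN^3\Delta$. Since $\Delta\le2h+Z$, in both cases

$$R_k\ge-CN^3(h+Z). \tag{3.19}$$

By fact (b) and Theorem 1 of [9],

$$q:=\Pr\{D\notin W\}\le2e^{-2(b-1)^2/N}\le2e^{-N^{1/3}}.$$

Since $V\ge cN$, fact (b) and the central limit theorem give $\Pr\{n-b\le D\le n-2\}\ge\frac13$. Inserting (3.17)–(3.19) in (3.16), we find

$$E|\bar Y_m|-F_n\ge(n-ED-CN^3q)\,h+(\tfrac13-CN^3q)\,Z+(c-CN^{-1/6})\,\Gamma_n. \tag{3.20}$$

The last two coefficients are positive for large $N$. For the first, write

$$n-ED=(N-n)(e^\Theta-1),\qquad\Theta=m\ln\frac{N-1}N-\ln\frac{N-n}N.$$

The number $ED=N-(N-1)^m/N^{m-1}$ is not an integer, because $N$ and $N-1$ are coprime and $m\ge2$. Hence $\Theta>0$. By fact (c),

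$$n-ED\ge\Theta\ge\exp\{-C(\ln N)^3\},$$

which exceeds $CN^3q$ for large $N$. So all three coefficients in (3.20) are positive. This proves (3.6) and Theorem 1. ∎

For the Corollary, note that $m\le m^*$ is equivalent to $ED\le n$, which is necessary by Theorem 2. Also $n\le m^*\le N\ln(1/\epsilon)$, so Theorem 1 applies to $m=\lfloor m^*\rfloor$. Smaller values of $m$ follow because $Ef(\bar Y_m)$ is nonincreasing in $m$. ∎

## 4. Probability bounds

Suppose that $n\ge\nu(N,m,d)$. Every bound for $m$ independent observations that is obtained by estimating the expectation of a convex function of their mean then applies to $\bar X_n$. The function may be a power of a norm, a maximum of coordinates, or an exponential of either.

For real populations, under the hypotheses of the Corollary, we may take $m=\lfloor m^*\rfloor$. If $\mu$ is the population mean and $p\ge1$, then

$$\Pr\{\bar X_n-\mu\ge t\}\le\inf_{s<t}\frac{E(\bar Y_m-\mu-s)_+^p}{(t-s)^p}. \tag{4.1}$$

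These are the functions through which Bentkus [5] improved on the exponential method. Bounds obtained in that way therefore hold with $m$ in place of $n$, as do those of Theorems 1 and 3 of [9]. For example, if $0\le x_i\le1$ and $0<t<1-\mu$,

$$\Pr\{\bar X_n-\mu\ge t\}\le\left\{\Big(\frac\mu{\mu+t}\Big)^{\mu+t}\Big(\frac{1-\mu}{1-\mu-t}\Big)^{1-\mu-t}\right\}^{m}. \tag{4.2}$$

No exponent greater than $m^*$ is valid in (4.2) for all populations. To see this, take one value 0 and $N-1$ values 1, and let $t$ increase to $1/N$. The left side is $1-n/N$, and the right side tends to $(1-1/N)^m$.

Serfling's bound [14] of the form $e^{-2mt^2}$ allows the asymptotically larger value $m=nN/(N-n+1)$, and it remains the better bound of that form. By Theorem 2, no value above $m^*$ can serve for all convex functions.
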